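# Type, Cotype, and Efficient Learning with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which norms a margin makes it easy to find the best separating hyper-plane, or the densest ball, of an arbitrary sample. Fix an infinite-dimensional Banach space $X$ and a number $D>1$. We consider inputs in finite-dimensional spaces, given by a norm oracle, that embed into $X$ with distortion at most $D$, and we classify both problems for every $X$. If $X$ has nontrivial type, both take polynomial time for each fixed margin $\mu$. For hyper-planes, the exponent of our algorithm is optimal up to a factor $\mu^{-o(1)}$ under the Exponential Time Hypothesis (ETH). If $X$ has trivial type, the hyper-plane problem is NP-hard at a constant margin, and the ball problem is governed by cotype. With finite cotype it takes quasi-polynomial time and, under ETH, has no polynomial-time algorithm for small margins. Without finite cotype it is NP-hard.

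## 1 Introduction

We study how the geometry of the input space affects the computational cost of learning from noisy data. It is NP-hard to find a half-space that agrees with the most examples, or a ball that contains the most points. Ben-David and Simon [1] proposed a weaker goal: the output has to compete only with the points that a rival solution handles with margin $\mu$. Building on their work with Eiron [2], they showed that in Euclidean space this goal can be met in polynomial time for every fixed $\mu>0$. They suggested that margins control the running time of learning much as they control its sample complexity.

For sample complexity, the role of the norm is understood. Margins give dimension-free bounds precisely in spaces of nontrivial Rademacher type (see [3, 4]). Running time has been studied for particular norms. In Euclidean space there are core-sets [5], short lists of candidate centers [6], and nearly tight bounds for half-spaces [7]. There are also results for $\ell_p$ with $p\ge2$ [8] and for the Hamming metric [9].

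The standard general method guesses a few sample points and argues, as for the Perceptron, that each guess makes progress. Dimension-free bounds of this kind are tied to uniform convexity [10]. An equivalent uniformly convex norm does not exist on $\ell_1$, or even on every space of type 2 [11]. Moreover, general norms have no dimension-free core-sets [12].

We determine the complexity of both problems without any assumption of uniform convexity. The input space may be any finite-dimensional space, given by a norm oracle, that embeds with a fixed distortion $D>1$ into a fixed infinite-dimensional space $X$.

| The space $X$ | Best Separating Hyper-plane | Densest Ball |
|---|---|---|
| nontrivial type (such as $L_p$, $1<p<\infty$) | polynomial for each $\mu$ | polynomial for each $\mu$ |
| trivial type, finite cotype (such as $L_1$ or the trace class) | NP-hard for $\mu\le 1/64$ | quasi-polynomial for each $\mu$; under ETH, not polynomial for small $\mu$ |
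| no finite cotype (such as $\ell_\infty$) | NP-hard for $\mu\le1/64$ | NP-hard for all $\mu<1$ |

Thus, unless P=NP, margins make perceptron learning efficient in exactly those spaces where they make it generalize. In the first row, the best running time for hyper-planes has exponent $\mu^{-p^*\pm o(1)}$ under ETH, where $p^*$ is conjugate to the supremum of the types of $X$. The second row shows that the two problems, which [1] links by a reduction, have different complexity in general. The lower bound for balls in that row uses $D>1$, and we make no such claim for isometric embeddings.

Our main new tool is Theorem 3.6. Given $m$ convex Lipschitz functions on the unit ball, it computes a short list of points such that every point of the ball is nearly matched, on all $m$ functions at once, by one member of the list. It also gives approximation schemes for clustering with a fixed number of centers, polynomial in the first row and quasi-polynomial in the second.

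Several ingredients are borrowed. Lemma 3.4 is an algorithmic version of entropy estimates like Carl's [13]. Its proof combines the minimax and sampling argument of Moran and Yehudayoff [14] with an iteration used in entropy duality [15]. The results for hyper-planes follow fairly directly from that lemma, the Maurey–Pisier theorem, and a reduction in the style of [7]. The sampling step in Theorem 3.6 is a dimension-free Helly argument in the spirit of [16]. The quasi-polynomial lower bound is modeled on free games [17] and Hadamard code tests.

## 2 Definitions and Notation

All spaces are real. The unit ball of a normed space $E$ is $B_E$, and its dual is $E^*$. For $p\ge1$ we put $p^*=p/(p-1)$.

Throughout, $X$ is a fixed infinite-dimensional Banach space and $D>1$ is a fixed number. Constants may depend on both. We call $E=(\mathbb R^n,\|\cdot\|)$ *admissible* if some linear map $J:E\to X$ satisfies $\|x\|\le\|Jx\|\le D\|x\|$ for all $x$.

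An algorithm does not receive $J$. It receives an oracle that evaluates the norm to any requested precision, and a bound, in binary, on the ratios between this norm and the Euclidean one. The ellipsoid method [18] then evaluates the dual norm in polynomial time. It also minimizes convex Lipschitz functions over products of $B_E$ and $B_{E^*}$, to any prescribed additive error. Our lower bounds use explicit norms that are computable in polynomial time.

The input length is $N$, and the number of input points is $m\ge2$. Points are counted with multiplicity. We consider two problems, each with a rational parameter $\mu\in(0,1)$.

**Best Separating Hyper-plane, BSH$[\mu]$.** We are given an admissible $E$ and examples $(x_i,\eta_i)\in B_E\times\{\pm1\}$. A pair $(w,t)\in E^*\times\mathbb R$ is correct on example $i$ if $\eta_i(w(x_i)-t)>0$. It is correct with margin $\mu$ if $\|w\|=1$ and $\eta_i(w(x_i)-t)\ge\mu$. The output must be correct on at least as many examples as any pair is correct on with margin $\mu$.

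**Densest Ball, DB$[\mu]$.** We are given an admissible $E$ and points $x_1,\dots,x_m\in E$. The output is a closed ball in $E$ of radius $1+\mu$ that contains at least as many of the points as any closed ball in $E$ of radius 1.

### 2.1 Type and cotype

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A space has *type* $p\in[1,2]$ with constant $T$ if every finite sequence $(v_j)$ in it satisfies
$$\Big(\mathbb E\big\|\textstyle\sum_j\sigma_jv_j\big\|^2\Big)^{1/2}\le T\Big(\sum_j\|v_j\|^p\Big)^{1/p}.$$
It has *cotype* $s\in[2,\infty)$ with constant $C$ if every such sequence satisfies
$$\Big(\textstyle\sum_j\|v_j\|^s\Big)^{1/s}\le C\Big(\mathbb E\big\|\sum_j\sigma_jv_j\big\|^2\Big)^{1/2}.$$

Let $p_X$ be the supremum of the types of $X$. The type of $X$ is *nontrivial* if $p_X>1$, and *trivial* otherwise. The space has *finite cotype* if it has cotype $s$ for some $s<\infty$. Both properties pass to subspaces, and type also passes to quotients.

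## 3 Efficient margin algorithms

We use the following classical results of Maurey and Pisier. The second combines the duality of type and cotype with Pisier's logarithmic bound on the $K$-convexity constant.

**Theorem 3.1 [19, 20, 21]**

1. *If $X$ has nontrivial type, then $X^*$ has nontrivial type and $X$ has finite cotype.*
2. *If an $n$-dimensional space has cotype $s$ with constant $C$, then its dual has type $s^*$ with constant $O(C\log(n+1))$.*

Our algorithms depend on the geometry only through the next notion.

**Definition 3.2** *An integer $k$ is $\delta$-balanced for a space $F$ if $\mathbb E\|\frac1k\sum_{j=1}^k\sigma_jv_j\|\le\delta$ for all $v_1,\dots,v_k\in B_F$.*

If $F$ has type $p>1$ with constant $T$, then $\lceil(T/\delta)^{p^*}\rceil$ is $\delta$-balanced for $F$. The dual of an admissible space is $D$-isomorphic to a quotient of $X^*$. Theorem 3.1 therefore has two consequences for every admissible $n$-dimensional space $E$.

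- **(T)** If $X$ has nontrivial type, then both $E$ and $E^*$ have $\delta$-balanced integers of size $\mathrm{poly}(1/\delta)$.
- **(C)** If $X$ has cotype $s$, then $E^*$ has a $\delta$-balanced integer of size $O((\log(n+1)/\delta)^s)$.

**Lemma 3.3 (Maurey's sampling argument)** *Let $k$ be $\delta$-balanced for $F$. If $v_1,\dots,v_k$ are independent copies of a finitely supported random vector $v\in B_F$, then $\mathbb E\|\frac1k\sum_jv_j-\mathbb Ev\|\le2\delta$.*

**Proof:** Take further independent copies $v_j'$. By Jensen's inequality, the expectation is at most $\mathbb E\|\frac1k\sum_j(v_j-v_j')\|$. Multiplying the summands by random signs does not change their joint distribution. Now apply the triangle inequality. ∎

We first construct a net for a given set of linear functionals.

**Lemma 3.4** *Let $F$ be a finite-dimensional space given by a norm oracle, and let $f_1,\dots,f_M\in B_{F^*}$. Let $0<\delta\le1/2$, and let $k$ be $\delta$-balanced for $F^*$. One can compute a list $U\subset F$ such that for every $z\in B_F$ some $u\in U$ satisfies*
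$$\max_i|f_i(z-u)|\le15\delta .$$
*The length of the list, and the running time up to a polynomial factor, are at most $(3M/\delta)^{kb}$. Here we may take*

1. *$b=\lceil2\delta^{-2}\ln(2M+1)\rceil$ in all cases;*
2. *$b=r\lceil\log_2(1/\delta)\rceil$ if $r$ is $\frac14$-balanced for $F$.*

**Proof:** Write $|v|=\max_i|f_i(v)|$, so that $|v|\le\|v\|$. For every $(i_1,\dots,i_k)\in[M]^k$ and every $a\in(\delta\mathbb Z\cap[-1,1])^k$, find a point $u\in B_F$ that minimizes $\max_j|f_{i_j}(u)-a_j|$ to within $\delta$. These points form a list $L$ of length at most $(3M/\delta)^k$.

We claim that for each $z\in B_F$ there is $\bar u\in\operatorname{conv}L$ with
$$|z-\bar u|\le7\delta. \tag{1}$$
Let $f\in\operatorname{conv}\{\pm f_1,\dots,\pm f_M\}$. By Lemma 3.3, $f$ is within $2\delta$ of an average of $k$ functionals $\pm f_{i_j}$. Round the numbers $f_{i_j}(z)$ to the grid, and let $u$ be the corresponding member of $L$. Then $|f_{i_j}(z-u)|\le3\delta$ for all $j$. Since $\|z-u\|\le2$, we get $f(z-u)\le3\delta+4\delta$. By the minimax theorem, a single $\bar u\in\operatorname{conv}L$ satisfies this bound for all $f$. This proves (1).

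For part 1, let $U$ consist of all averages of $b$ members of $L$, with repetition allowed. Draw $b$ members independently, with the weights that define $\bar u$. By Hoeffding's inequality, their average $u$ has $|u-\bar u|>\delta$ with probability at most $2Me^{-b\delta^2/2}<1$. So some $u\in U$ has $|z-u|\le8\delta$.

For part 2, let $L'$ consist of all averages of $r$ members of $L$. By Lemma 3.3, $\bar u$ is within distance $1/2$ of $L'$ in the norm of $F$. Hence
$$z=u_0+\tfrac12z_1+e_0,\qquad u_0\in L',\quad z_1\in B_F,\quad|e_0|\le7\delta .$$
Decompose $z_1$ in the same way, and continue for $h=\lceil\log_2(1/\delta)\rceil$ rounds in all. We obtain $u_0,\dots,u_{h-1}\in L'$ with
$$\Big|z-\sum_{j<h}2^{-j}u_j\Big|\le2^{-h}+14\delta\le15\delta .$$
Let $U$ consist of all sums of this form. ∎

**Theorem 3.5** *Suppose that $X$ has nontrivial type. For every $\varepsilon>0$, BSH$[\mu]$ can be solved in time $m^{O(\mu^{-p_X^*-\varepsilon})}\,\mathrm{poly}(N)$.*

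**Proof:** Choose a type $p$ of $X$ with $p^*\le p_X^*+\varepsilon/2$. Apply part 2 of Lemma 3.4 to $F=E^*$, with $\delta=\mu/32$ and with the points $x_i$ as the functionals. We may take $k=O(\mu^{-p^*})$ and, by (T), $r=O(1)$.

Try all pairs $(u,t')$ with $u\in U$ and $t'\in\delta\mathbb Z\cap[-1,1]$. Also try a half-space that contains $B_E$ and one that misses it. Return the best candidate. The number of candidates is $m^{O(\mu^{-p^*}\log^2(2/\mu))}$.

Consider any $(w,t)$ with $\|w\|=1$. If $|t|>1$, then one of the last two candidates does as well as $(w,t)$. Otherwise there is a candidate for which $u(x_i)-t'$ is within $16\delta=\mu/2$ of $w(x_i)-t$ for every $i$. It is correct wherever $(w,t)$ is correct with margin $\mu$. ∎

Lemma 3.4 does not apply directly to balls, because approximating one distance function may take exponentially many linear functionals. We therefore do not approximate these functions. We keep only the affine lower bounds that certify the minimum of each average of $k$ of them. This may underestimate the functions badly at a given point. The key observation is that all the underestimates are nearly attained, simultaneously, at some other point.

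Let $\mathsf T(m,n,\delta)$ stand for a bound of the following form:

- $m^{\mathrm{poly}(1/\delta)}$ when $X$ has nontrivial type;
- $\exp(\mathrm{poly}(\log m,\log n,1/\delta))$ when $X$ is only assumed to have finite cotype.

**Theorem 3.6** *Suppose that $X$ has finite cotype. Let $g_1,\dots,g_m$ be convex 1-Lipschitz functions on an admissible $n$-dimensional space $E$, given by evaluation oracles, and let $0<\delta\le1/2$. In time $\mathsf T(m,n,\delta)\,\mathrm{poly}(N)$ one can compute a list $Z\subset B_E$ of length at most $\mathsf T(m,n,\delta)$ with the following property. For every $z\in B_E$ there is $z'\in Z$ such that*
$$g_i(z')\le g_i(z)+34\delta\qquad\text{for all }i.$$

**Proof:** For $f\in B_{E^*}$ define
$$g_i^*(f)=\max_{y\in B_E}\big(f(y)-g_i(y)\big),\qquad h_{i,f}(y)=f(y)-g_i^*(f).$$
The affine function $h_{i,f}$ lies below $g_i$ on $B_E$. Since $g_i$ has a subgradient in $B_{E^*}$ at every point,
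$$g_i(y)=\max_{f\in B_{E^*}}h_{i,f}(y)\qquad(y\in B_E). \tag{2}$$

Let $k$ be $\delta$-balanced for $E^*$. For $I=(i_1,\dots,i_k)\in[m]^k$ put
$$\Phi_I(f_1,\dots,f_k)=\min_{y\in B_E}\frac1k\sum_jh_{i_j,f_j}(y)=-\Big\|\frac1k\sum_jf_j\Big\|-\frac1k\sum_jg_{i_j}^*(f_j).$$
This function is concave and Lipschitz, and it can be evaluated by convex programming. The algorithm has three steps.

1. For each $I\in[m]^k$, find $f_{I,1},\dots,f_{I,k}\in B_{E^*}$ that maximize $\Phi_I$ to within $\delta$.
2. Apply Lemma 3.4 to $F=E$ and these $M=km^k$ functionals, obtaining $U$.
3. For each $u\in U$, compute the numbers
$$\rho_i(u)=\max\{h_{i,f_{I,j}}(u):\ I\in[m]^k,\ j\in[k],\ i_j=i\}.$$
Add to $Z$ a point $z(u)$ that minimizes $\max_i(g_i(y)-\rho_i(u))$ over $y\in B_E$ to within $\delta$.

If $X$ has nontrivial type, use (T) and part 2 of Lemma 3.4. Otherwise use (C) and part 1. In both cases the length of $Z$ and the running time are as stated.

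Now fix $z\in B_E$. Choose $u\in U$ with $|f_{I,j}(z-u)|\le15\delta$ for all $I$ and $j$, and write $\rho_i=\rho_i(u)$. By (2),
$$\rho_i\le g_i(z)+15\delta. \tag{3}$$
Evaluating the minimum that defines $\Phi_I$ at $y=z$, we also get, for every $I$,
$$\max\Phi_I\le\delta+\frac1k\sum_jh_{i_j,f_{I,j}}(z)\le16\delta+\frac1k\sum_j\rho_{i_j}. \tag{4}$$

Let $v=\min_{y\in B_E}\max_i(g_i(y)-\rho_i)$. By (2) and the minimax theorem, there are a probability vector $\lambda$ and functionals $\varphi_1,\dots,\varphi_m\in B_{E^*}$ such that
$$v\le\min_{y\in B_E}\sum_i\lambda_i\big(h_{i,\varphi_i}(y)-\rho_i\big)=-\Big\|\sum_i\lambda_i\varphi_i\Big\|-\sum_i\lambda_i\big(g_i^*(\varphi_i)+\rho_i\big).$$
(One functional for each $i$ suffices because $h_{i,f}$ is concave in $f$.) Draw $i_1,\dots,i_k$ independently from $\lambda$. Lemma 3.3 gives
$$\mathbb E\Big\|\frac1k\sum_j\varphi_{i_j}\Big\|\le\Big\|\sum_i\lambda_i\varphi_i\Big\|+2\delta ,$$
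and therefore
$$\mathbb E\Big[\Phi_I(\varphi_{i_1},\dots,\varphi_{i_k})-\frac1k\sum_j\rho_{i_j}\Big]\ge v-2\delta .$$
By (4), the quantity in brackets never exceeds $16\delta$. Hence $v\le18\delta$, and $g_i(z(u))\le\rho_i+19\delta$ for all $i$. Together with (3), this proves the theorem. ∎

For distance functions the error can be made multiplicative. In Euclidean space, lists of the following kind are due to Shenmaier [6].

**Theorem 3.7** *Suppose that $X$ has finite cotype, and let $x_1,\dots,x_m$ lie in an admissible $n$-dimensional space $E$. In time $\mathsf T(m,n,\mu)\,\mathrm{poly}(N)$ one can compute a list $Z\subset E$ of length at most $\mathsf T(m,n,\mu)$ with the following property. For every $z\in E$ there is $z'\in Z$ such that*
$$\|z'-x_i\|\le(1+\mu)\|z-x_i\|\qquad\text{for all }i. \tag{5}$$

**Proof:** Put all the input points into $Z$. For each ordered pair $x_a\ne x_b$, compute an upper estimate $\tilde d$ of $\|x_a-x_b\|$ that is correct within a factor of 2. For each $s=2^{-j}\tilde d$ with $0\le j\le\log_2(4/\mu)$, apply Theorem 3.6 with $\delta=\mu/68$ to the functions
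$$g_i(y)=\|y-(x_i-x_a)/s\|.$$
For each point $y$ that it returns, add $x_a+sy$ to $Z$.

Given $z$, let $x_a$ be a nearest input point and put $\rho=\|z-x_a\|$. If $z'=x_a$ satisfies (5), we are done. Otherwise there is $b$ with
$$d:=\|x_a-x_b\|>(1+\mu)\|z-x_b\|.$$
Then $\rho<d$. Also $d\le\rho+d/(1+\mu)$, so $\rho\ge\mu d/2$. Hence one of the scales $s$ tried for this pair lies in $[\rho,2\rho]$. For that scale $(z-x_a)/s\in B_E$, so some $z'\in Z$ satisfies, for all $i$,
$$\|z'-x_i\|-\|z-x_i\|\le34\delta s\le\mu\rho\le\mu\|z-x_i\|.\qquad∎$$

**Corollary 3.8** *For each fixed $\mu$, DB$[\mu]$ can be solved in polynomial time if $X$ has nontrivial type, and in quasi-polynomial time if $X$ has finite cotype. For each fixed $c$, the same bounds hold for $(1+\mu)$-approximating $c$-center, $c$-median and $c$-means in admissible spaces, with any prescribed number of outliers.*

**Proof:** For DB$[\mu]$, apply Theorem 3.7 with $\mu/2$. Compute distances to within $\mu/4$, and return the center with the most points at computed distance at most $1+3\mu/4$. For clustering, apply the theorem with $\mu/10$ and try all $c$-tuples from the list. One of these tuples satisfies (5) for all $c$ optimal centers. ∎

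## 4 Hardness Results

We now prove the lower bounds in the table. ETH is the hypothesis that, for some $c>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{cn})$. We rely on two known results.

**Theorem 4.1 [Maurey and Pisier, 19; see also 21]** *Let $p\in[p_X,2]$. For every $n$ and $\varepsilon>0$, the space $\ell_p^n$ embeds into $X$ with distortion at most $1+\varepsilon$. If $X$ has no finite cotype, the same holds for $\ell_\infty^n$.*

**Theorem 4.2 [22, 23]** *Under ETH there is $c>0$ with the following properties.*

1. *For every sufficiently large fixed $\kappa$, no $O(n^{c\kappa})$-time algorithm decides whether an $n$-vertex graph has an independent set of size $\kappa$.*
2. *No $O(2^{c\nu})$-time algorithm decides satisfiability of CNF formulas whose clause–variable incidence graph has $\nu$ vertices and maximum degree 3.*

We begin with hyper-planes.

**Theorem 4.3**

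1. *If $X$ has trivial type, then BSH$[\mu]$ is NP-hard for every $\mu\le1/64$.*
2. *Assume ETH, and suppose that $X$ has nontrivial type. For every $\varepsilon>0$ and all sufficiently small $\mu$, BSH$[\mu]$ cannot be solved in time $O(N^{\mu^{-p_X^*+\varepsilon}})$.*

**Proof:** Let $G$ be a graph with vertex set $[n]$ and $e$ edges, and let $\kappa\ge1$. Take $p\in[p_X,2]$ and $\theta\in(0,1]$ with $\theta\kappa^{1/p^*}\le1$. We work in the admissible space $\ell_p^{n+1}$, with basis $e_0,\dots,e_n$. The positive examples are
$$a_v=\tfrac14\big(e_v-\tfrac34\theta e_0\big)\ \text{ for each vertex }v,\qquad b_{uv}=-a_u-a_v\ \text{ for each edge }uv.$$
The negative examples are $n+1$ copies of the origin. All the examples lie in the unit ball.

Suppose that $S$ is an independent set of size $\kappa$. Put $w=e_0+\theta\sum_{v\in S}e_v$ and $t=\theta/32$. Then $\|w\|_{p^*}\le2$. Also $w(a_v)=\theta/16$ for $v\in S$, and $w(b_{uv})\ge\theta/8$ for every edge. After normalization, $(w,t)$ is correct with margin $\theta/64$ on $n+1+e+\kappa$ examples.

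Conversely, suppose that some $(w,t)$ is correct on at least this many examples. It must be correct on the origin, so $t>0$. Since $a_u+a_v+b_{uv}=0$, it cannot be correct on all three of these points. Let $S$ be the set of vertices $v$ for which it is correct on $a_v$, and let $e(S)$ be the number of edges inside $S$. Counting gives $|S|-e(S)\ge\kappa$. Deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $\kappa$.

For part 1, take $p=1$ and $\theta=1$, which allows every $\kappa$.

For part 2, take a rational $p\in[p_X,2]$ with $p^*>p_X^*-\varepsilon/2$, and put $\theta=64\mu$ and $\kappa=\lfloor\theta^{-p^*}\rfloor$. The instance and its norm oracle are computable in polynomial time, with a degree independent of $\mu$. The supposed algorithm would thus decide the independent set problem in time $n^{O(\mu^{-p_X^*+\varepsilon})}$. This exponent is $o(\kappa)$ as $\mu\to0$, contrary to Theorem 4.2. ∎

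For balls in spaces without finite cotype, the standard encoding of cliques by cubes suffices (compare [2]).

**Theorem 4.4** *If $X$ has no finite cotype, then DB$[\mu]$ is NP-hard for every $\mu<1$.*

**Proof:** Given a graph, create a point $x_v$ for each vertex and a coordinate for each non-adjacent pair $\{u,v\}$. In that coordinate, $x_u$ has value 2, $x_v$ has value $-2$, and all other points have value 0. Use the maximum norm, which is admissible by Theorem 4.1. The points of a clique lie in a ball of radius 1. Non-adjacent vertices give points at distance 4, so the points in any ball of radius less than 2 form a clique. ∎

It remains to show that the quasi-polynomial bound of Corollary 3.8 cannot be made polynomial in any space of trivial type.

**Theorem 4.5** *Assume ETH, and suppose that $X$ has trivial type. For every $D>1$ there are $\mu,c>0$ such that DB$[\mu]$ cannot be solved in time $O(N^{c\log N})$.*

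**Proof:** We start from a formula as in part 2 of Theorem 4.2 and proceed in three steps.

*Step 1: From assignments to matrices.* Let $s=\lceil\sqrt\nu\rceil$ and $d=10s+10$. We color the vertices of the incidence graph with $d$ colors so that

- vertices at distance one or two get different colors;
- each color is used at most $s$ times;
- no two edges have the same pair of endpoint colors.

Such a *harmonious* coloring can be found greedily. At each new vertex, the first condition excludes at most 9 colors and the second at most $s$. The third excludes at most $3s$ colors for each of at most three neighbors.

For a color $t$ and a vector $q\in\mathbb F_2^d$, write the bit $q_{t'}$ on the edge with colors $\{t,t'\}$, whenever this edge exists. Let $V_t$ be the set of those $q$ for which every variable of color $t$ sees equal bits on its edges, and every clause of color $t$ is satisfied by the bits on its edges.

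Call a matrix $A\in\mathbb F_2^{d\times d}$ *good* if it is symmetric, has zero diagonal, and satisfies $Ae_t\in V_t$ for all $t$. Symmetry says that the two ends of each edge see the same bit. So the formula is satisfiable exactly when a good matrix exists.

*Step 2: From matrices to vectors in $\ell_1$.* Define
$$\Omega=\{(\alpha,\xi)\in\mathbb F_2^d\times\mathbb F_2^d:\ \alpha\cdot\xi=0\}.$$
Let $W$ be the space of all $w\in\mathbb R^\Omega$ for which $\sum_\xi w(\alpha,\xi)$ does not depend on $\alpha$. For $C\subseteq\Omega$, we write $w(C)$ and $|w|(C)$ for the sums of the entries in $C$ and of their absolute values.

A *guess* is a pair $(\beta,q)\in\mathbb F_2^d\times\mathbb F_2^d$, where we require $q\in V_t$ if $\beta=e_t$. It determines the set
$$C_{\beta,q}=\{(\alpha,\xi)\in\Omega:\ \xi\cdot\beta=\alpha\cdot q\}.$$
For a good matrix $A$, let $w_A$ put weight $2^{-d}$ on each pair $(\alpha,A\alpha)$. These pairs lie in $\Omega$, because $A$ is symmetric with zero diagonal. Thus $w_A\in W$ and $\|w_A\|_1=1$. Moreover, $w_A(C_{\beta,A\beta})=1$ for all $2^d$ vectors $\beta$.

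Let $\tau=1/20$. Say that $w\in W$ *accepts* $(\beta,q)$ if $\|w\|_1\le1+\tau$ and $w(C_{\beta,q})\ge1-\tau$.

**Claim.** *A vector $w\in W$ accepts at most one guess for each $\beta$. If it accepts $2^d$ guesses, then a good matrix exists.*

To prove the claim, suppose that $w$ accepts some guess. Every accepted guess satisfies $|w|(\Omega\setminus C_{\beta,q})\le2\tau$, and so $w(\Omega)\ge1-3\tau$. By the definition of $W$, every $T\subseteq\mathbb F_2^d$ then satisfies
$$|w|\big(\{(\alpha,\xi)\in\Omega:\alpha\in T\}\big)\ge(1-3\tau)\,|T|/2^d. \tag{6}$$

Take two or three accepted guesses, not necessarily distinct, whose $\beta$'s sum to zero. Let $\bar q$ be the sum of their $q$'s. A pair $(\alpha,\xi)$ that lies in all of their sets has $\alpha\cdot\bar q=0$. If $\bar q\ne0$, then (6) gives $(1-3\tau)/2\le6\tau$, which is false. So $\bar q=0$.

For two guesses, this is the first assertion of the claim. If $2^d$ guesses are accepted, there is therefore exactly one for each $\beta$. The case of three guesses then shows that they have the form $(\beta,A\beta)$ for a matrix $A$. In particular $Ae_t\in V_t$ for all $t$.

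A pair with $\xi\ne A^{\mathsf T}\alpha$ lies outside $C_{\beta,A\beta}$ for half of all $\beta$. Averaging over $\beta$ shows that these pairs have total $|w|$-weight at most $4\tau$. They include every pair in $\Omega$ with $\alpha\cdot A\alpha=1$.

A nonzero function of degree at most 2 on $\mathbb F_2^d$ equals 1 on at least a quarter of all points. Since $(1-3\tau)/4>4\tau$, inequality (6) forces $\alpha\cdot A\alpha=0$ for all $\alpha$. So $A$ has zero diagonal and is symmetric. This proves the claim.

*Step 3: The norm and the points.* Fix a rational $\varepsilon\in(0,1/2]$ with $1+2\varepsilon<D$. Put $\zeta=\varepsilon/60$ and $R=\lceil3/\zeta\rceil+1$. List every guess $R$ times, and let $C_1,\dots,C_m$ be the corresponding sets. On $E=W\times\mathbb R^m$ define
$$\|(w,a)\|=\max\Big\{\|w\|_1+\|a\|_1,\ \ \max_i\big|(1+2\varepsilon)a_i-w(C_i)\big|\Big\}.$$
This norm lies between the $\ell_1$ norm and $1+2\varepsilon$ times that norm. Hence $E$ is admissible by Theorem 4.1. The input points are $x_i=(0,-e_i)$ for $i\in[m]$.

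If $A$ is good, then $(\varepsilon w_A,0)$ is at distance $1+\varepsilon$ from each of the $R2^d$ points that belong to the guesses $(\beta,A\beta)$.

Conversely, consider a ball with center $(\varepsilon w,a)$ and radius $1+\varepsilon+\zeta$ that contains some input point. Then $\|a\|_1\le3$, so fewer than $R$ indices have $|a_i|>\zeta$. If the ball contains $x_i$ and $|a_i|\le\zeta$, the two parts of the norm give
$$\varepsilon\|w\|_1+1-\zeta\le1+\varepsilon+\zeta,\qquad(1+2\varepsilon)(1-\zeta)-\varepsilon w(C_i)\le1+\varepsilon+\zeta .$$
Hence $\|w\|_1\le1+2\zeta/\varepsilon$ and $w(C_i)\ge1-3\zeta/\varepsilon$, so $w$ accepts the guess of $x_i$.

If the ball contains at least $R2^d$ points, then more than $R(2^d-1)$ of them have $|a_i|\le\zeta$. So $w$ accepts at least $2^d$ distinct guesses. By the claim, the formula is satisfiable.

Divide the points by $1+\varepsilon$ and put $\mu=\zeta/(1+\varepsilon)$. An algorithm for DB$[\mu]$ now decides the formula. The instance has length $N=2^{O(\sqrt\nu)}$, so time $N^{c\log N}$ yields a satisfiability algorithm with running time $2^{O(c\nu)+O(\sqrt\nu)}$. For small $c$ this contradicts Theorem 4.2. ∎

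The same constructions show, with no complexity assumption, that the lengths of center lists distinguish the three rows of the table.

**Corollary 4.6** *If $X$ has trivial type, then for some $\mu>0$ there are arbitrarily large sets of $m$ points, in admissible spaces of dimension $O(m)$, for which every list with property (5) has length $m^{\Omega(\log m)}$. If $X$ has no finite cotype, the same holds for every $\mu<1$ with length at least $2^{m/2}$.*

**Proof:** For the first statement, use the construction of Theorem 4.5 with $V_t=\mathbb F_2^d$ for all $t$. Then $m=R4^d$, and there are $2^{d(d-1)/2}$ good matrices. Suppose that $z'=(\varepsilon w,a)$ satisfies (5) for $z=(\varepsilon w_A,0)$. By Step 3, $w$ accepts every guess $(\beta,A\beta)$. By the claim, this can happen for only one $A$.

For the second statement, use the construction of Theorem 4.4 on the complement of a perfect matching. This graph has $2^{m/2}$ maximal cliques, and no ball of radius less than 2 contains two of them. ∎
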